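\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{From Relative Entropy to Minimax with One Policy: The Price of Universal Coverage in MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reward-free exploration gathers data before it is known how the data will be judged. The coverage objectives $U_\rho$ of Gu, Mitra and Javidi range from relative entropy ($\rho=1$) to minimax coverage ($\rho=\infty$), but $\rho$ must be chosen before exploring. We show that every fixed choice can waste a factor of nearly $\sqrt D$ in samples, where $D$ is the diameter of the Markov decision process (MDP), and that the choice can be avoided. In every communicating MDP, one stationary policy is within a factor $1+\frac12\sqrt{\ln(D+1)}$ of optimal for all $\rho\in[1,\infty]$ simultaneously, whatever the weights and the numbers of states and actions. Two-state MDPs already force a factor $0.29\sqrt{\ln(D+1)}$. Existing methods for simultaneous optimization give $O(\log D)$. We also determine, up to absolute constants, how many policies are needed for any prescribed factor, and we obtain tight bounds for feature coverage that do not depend on the dynamics. The proofs reduce universal coverage to universal coding for a one-parameter exponential family, with $\ln D$ in the role of the block length.
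\end{abstract}

\section{Introduction}
Exploration in reinforcement learning can be treated as a design problem, in which the agent chooses how often to visit each state--action pair subject to the dynamics. In the reward-free setting~\cite{jin}, no task is available to guide this choice, and several criteria are in use. They include entropy~\cite{hazan}, average estimation error~\cite{tl,tspgl} and worst-case coverage~\cite{tspgl,almarjani}. Gu, Mitra and Javidi~\cite{gmj} placed relative entropy, average coverage and minimax coverage in one family of concave objectives $U_\rho$ and gave a gradient-based algorithm for each finite $\rho$. They later applied the family to model estimation~\cite{gmj2,gmj3}.

This unifies the objectives, but each value of $\rho$ still has its own optimal policy. The right value depends on the later use of the data, which a reward-free explorer does not know. We therefore ask whether \emph{one} policy can be nearly optimal for the whole family, and at what cost in samples.

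The closest earlier results come from fair resource allocation, where $U_\rho$ is a weighted $\alpha$-fair utility~\cite{mw}. Goel and Meyerson~\cite{gm} showed that one point of a convex set approximates all symmetric concave objectives within a logarithmic factor. Gupta, Moondra and Singh~\cite{gms1,gms2} study \emph{portfolios}, which are small sets containing a good solution for each objective. Kim et al.~\cite{kim} construct portfolios of policies for power means in multi-objective reinforcement learning. For a monotone family of objectives, the standard construction keeps one optimizer each time the optimal value changes by a fixed ratio. In an MDP of diameter $D$, it gives $O(\eps^{-1}\log D)$ policies for a factor $e^\eps$. Averaging gives one policy with factor $O(\log D)$.

We show that the true answers are essentially the square roots of these bounds. A separation argument replaces the flow constraints by a single budget constraint. The optimal ways to spend this budget form an exponential family indexed by $1/\rho$, and serving all of them at once is a universal coding problem~\cite{shtarkov,rissanen,yav}.

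With $L=\ln(D+1)$, our results are the following.
\begin{itemize}
\item One stationary policy is within a factor $1+\frac12\sqrt L$ of optimal for every $\rho$, and a factor $0.29\sqrt L$ can be necessary (Theorem~\ref{thm:main}). For $D\le10^6$ the upper bound is below $3$. In contrast, each fixed $\rho$ can lose $\Omega(\sqrt D/\log D)$ (Lemma~\ref{lem:fixed}).
\item For coverage of $k$-dimensional features, the worst-case factor is $\Theta(\sqrt{\log k})$ over $\rho\ge2$ and $\Theta(\log k)$ over $\rho\ge1$, regardless of the dynamics (Theorem~\ref{thm:features}).
\item The worst-case number of policies needed for a factor $e^\eps$ is
\[
\Theta\Bigl(\sqrt{(L/\eps)\ln(1+\min\{L,1/\eps\})}\Bigr).
\]
A gradient-based algorithm comes within $O(\sqrt{\ln L})$ of this number, with one maximization of $U_\rho$ per policy (Theorem~\ref{thm:portfolio}).
\end{itemize}

\section{Preliminaries}

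\subsection{Controlled Markov Chain Model}
The MDP has $S$ states, $A$ actions and a transition kernel $P(s'\mid s,a)$, which is known, as in~\cite{gmj}. We assume that its diameter~\cite{joa} is at most $D$, where $1\le D<\infty$. That is, for any two distinct states, some policy reaches the second from the first in expected time at most $D$. We make no mixing assumption. Throughout,
\[
L:=\ln(D+1),
\]
the index $i$ runs over state--action pairs, and operations on vectors are coordinatewise. Constants hidden in $O$, $\Omega$ and $\Theta$ are absolute.

\subsection{Policies and Occupancy Measures}
Let $\cD$ be the polytope of probability vectors $d$ satisfying
\[
\sum_a d_{s',a}=\sum_{s,a}P(s'\mid s,a)\,d_{s,a}\qquad\text{for all }s'.
\]
If $d\in\cD$ is positive, the stationary policy $\pi(a\mid s)\propto d_{s,a}$ induces an irreducible chain, and its empirical visit frequencies converge to $d$ almost surely. Conversely, under any history-dependent strategy, all limit points of the empirical frequencies lie in $\cD$ almost surely, by the martingale law of large numbers. Lower bounds over $\cD$ thus apply to the long-run behavior of every strategy.

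\subsection{Exploration Objective}
Fix positive weights $\mu_i$. The objectives of~\cite{gmj} are
\[
U_1(d)=\sum_i\mu_i\ln d_i,\qquad
U_\rho(d)=\sum_i\frac{\mu_i^\rho d_i^{1-\rho}}{1-\rho}\quad(\rho>1),
\]
and $\nabla U_\rho(d)=(\mu/d)^\rho$. Scaling $\mu$ only rescales $U_\rho$, so we assume $\sum_i\mu_i=1$. We call $\rho$ the \emph{order}.

To compare different orders we express them in a common unit. Write $\|z\|_p=(\sum_i\mu_iz_i^p)^{1/p}$, with the limits $\|z\|_0=\prod_iz_i^{\mu_i}$ and $\|z\|_\infty=\max_iz_i$. Define the \emph{coverage cost}
\[
C_\rho(d):=\|\mu/d\|_{\rho-1},\qquad C_\rho^\star:=\min_{d\in\cD}C_\rho(d).
\]
Minimizing $C_\rho$ is the same as maximizing $U_\rho$, and $C_\infty$ is the minimax objective. For a probability vector $d$, $\ln C_\rho(d)$ is the R\'enyi divergence $R_\rho(\mu\|d)$, where $R_1$ is relative entropy. In particular $C_\rho^\star\ge1$.

The function $1/C_\rho$ is a power mean of $d/\mu$ with nonpositive exponent. It is therefore continuous, concave and nondecreasing on the nonnegative orthant, and zero on its boundary. Moreover, $C_\rho(d)$ is nondecreasing in $\rho$, and $C_\rho(\alpha d)=C_\rho(d)/\alpha$.

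We say that $d$ \emph{serves $\rho$ within a factor $\alpha$} if $C_\rho(d)\le\alpha C_\rho^\star$. Such a $d$ is positive, so it comes from a stationary policy. By homogeneity, $\alpha n$ samples with frequencies $d$ are then at least as good for $U_\rho$ as $n$ samples with the optimal frequencies. A \emph{portfolio with factor $\alpha$} is a subset of $\cD$ in which every $\rho\in[1,\infty]$ is served within $\alpha$ by some member.

\section{Coverage Objectives and Their Prices}
We parameterize the order by
\[
t=1-1/\rho\in[0,1],\qquad\rho_t=1/(1-t).
\]
A \emph{price vector} is an element of
\[
\cD^\circ:=\{r\ge0:\ \langle r,d\rangle\le1\text{ for all }d\in\cD\}.
\]
The all-ones vector $\mathbf 1$ is an example. Parts (b) and (c) of the next lemma are instances of the polar duality used in optimal design~\cite{pukelsheim}.

\begin{lemma}[Prices]\label{lem:prices}
\leavevmode
\begin{enumerate}
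\item[(a)] Every $r\in\cD^\circ$ satisfies $r_i\le D+1$ for all $i$.
\item[(b)] If $r\ge0$ and $z>0$, then $\|r\|_t\le C_{\rho_t}(z)\langle r,z\rangle$. Hence $\|r\|_t\le C^\star_{\rho_t}$ for $r\in\cD^\circ$.
\item[(c)] Let $t<1$ and $\rho=\rho_t$, and let $d^{(t)}$ maximize $U_\rho$ on $\cD$. The normalized gradient
\[
r^{(t)}:=\frac{\nabla U_\rho(d^{(t)})}{\langle\nabla U_\rho(d^{(t)}),d^{(t)}\rangle}
\]
is a positive price vector, $\|r^{(t)}\|_t=C_\rho^\star$, and
\begin{equation}\label{eq:primaldual}
\mu/d^{(t)}=(C_\rho^\star)^t\,(r^{(t)})^{1-t}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Play $a$ at $s$, and elsewhere follow a policy minimizing the expected time to reach $s$. The mean return time to $s$ is at most $D+1$. Thus some $d\in\cD$ has $d_{s,a}\ge1/(D+1)$, which gives the bound. Averaging these points also shows that $\cD$ contains a positive vector.

(b) Write $r=(\mu/z)(rz/\mu)$ and apply H\"older's inequality with $1/t=1/(\rho_t-1)+1$. The case $t=0$ follows by continuity.

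(c) The maximizer is positive because $U_\rho=-\infty$ on the boundary of the orthant. First-order optimality says that $r^{(t)}\in\cD^\circ$. Explicitly, $r^{(t)}=(\mu/d^{(t)})^\rho/(C_\rho^\star)^{\rho-1}$, and both identities follow from $\rho t=\rho-1$.
\end{proof}

The following lemma lets us work with one price vector at a time. The vector $z$ in it need not satisfy the flow constraints.

\begin{lemma}[Reduction to one budget]\label{lem:reduction}
Let $I\subseteq[0,1]$ be nonempty, and put
\[
\mathcal G=\{z>0:\ C_{\rho_t}(z)\le C^\star_{\rho_t}\text{ for all }t\in I\}.
\]
Suppose that for every positive $r\in\cD^\circ$ some $z\in\mathcal G$ has $\langle r,z\rangle\le\alpha$. Then one $d\in\cD$ serves every $\rho_t$ with $t\in I$ within a factor $\alpha$.
\end{lemma}

\begin{proof}
It suffices to show that $\alpha\cD$ meets $\mathcal G$. The set $\mathcal G$ is nonempty, closed and convex, and $\alpha\cD$ is compact and convex. If they are disjoint, there is a vector $r$ with
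\[
\alpha\max_{d\in\cD}\langle r,d\rangle<\inf_{z\in\mathcal G}\langle r,z\rangle .
\]
Since $\mathcal G$ is closed under increasing coordinates, $r\ge0$. Adding a small positive multiple of $\mathbf 1$ preserves the strict inequality. After rescaling, we may therefore assume $r>0$ and $\max_{d\in\cD}\langle r,d\rangle=1$. This contradicts the hypothesis.
\end{proof}

\section{Analysis: From One Budget to Every MDP}
We first solve the problem with a single budget constraint and show that two-state MDPs realize it. We then compare fixed orders with a universal policy.

\subsection{Special case: one budget (universal coding)}
For a positive vector $r$, define
\[
\phi_r(t)=\ln\sum_i\mu_ir_i^t,\qquad y_i^{(t)}=\mu_ir_i^t\,e^{-\phi_r(t)}.
\]
We call the distributions $y^{(t)}$ the \emph{tilts} of $\mu$ by $r$. Under $y^{(t)}$, the variable $\ln r_i$ has mean $\phi_r'(t)$ and variance $\phi_r''(t)$. Also $\phi_r(t)=t\ln\|r\|_t$.

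A nonnegative vector with $\langle r,z\rangle=1$ has the form $z=y/r$, where the distribution $y$ records the shares of the budget. Part (a) below identifies its loss with the R\'enyi redundancy~\cite{yav} of the code $y$ for the source $y^{(t)}$. Part (b) bounds the Shtarkov sum~\cite{shtarkov}. Part (c) is the usual lower bound on redundancy by mutual information.

\begin{lemma}\label{lem:coding}
\leavevmode
\begin{enumerate}
\item[(a)] For every distribution $y$ and $t\in[0,1]$,
\[
\ln C_{\rho_t}(y/r)=\ln\|r\|_t+R_{\rho_t}(y^{(t)}\|y).
\]
\item[(b)] For $0\le a\le1$,
\[
\sum_i\max_{a\le t\le1}y_i^{(t)}\le1+\frac12\int_a^1\sqrt{\phi_r''(t)}\,dt .
\]
\item[(c)] Give each coordinate $i$ an integer label $c(i)$. Let $J$ be uniform on a set of $N$ integers, let $t_j\in[0,1]$, and draw $X$ from $y^{(t_J)}$. Then for every distribution $y$,
\[
\max_jR_{\rho_{t_j}}(y^{(t_j)}\|y)\ge\ln N-H(c(X)-J),
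\]
where $H$ is Shannon entropy.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $0<t<1$ and $\rho=\rho_t$,
\[
\sum_i\mu_i^\rho r_i^{\rho-1}y_i^{1-\rho}=e^{\rho\phi_r(t)}\sum_i(y_i^{(t)})^\rho y_i^{1-\rho}.
\]
Take logarithms and divide by $\rho-1$. The endpoints follow by taking limits.

(b) We have $\max_{a\le t\le1}y_i^{(t)}\le y_i^{(a)}+\int_a^1(\partial_ty_i^{(t)})_+\,dt$. The derivatives $\partial_ty_i^{(t)}=y_i^{(t)}(\ln r_i-\phi_r'(t))$ sum to zero, so
\[
\sum_i(\partial_ty_i^{(t)})_+=\frac12\sum_iy_i^{(t)}|\ln r_i-\phi_r'(t)|\le\frac12\sqrt{\phi_r''(t)}.
\]

(c) Each divergence is at least the corresponding relative entropy. The average of these is at least $I(J;X)=\ln N-H(J\mid X)$, and $H(J\mid X)\le H(c(X)-J)$.
\end{proof}

\subsection{Special case: two states}
An MDP can charge a price for an action by making the agent wait after it. Our lower bounds in terms of $D$ all use this construction.

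\begin{lemma}\label{lem:twostate}
Let $\nu$ be a positive distribution on $A$ actions. Let $r\in[1,D+1]^A$ satisfy $\max_ar_a\ge2$, and let $y^{(t)}$ be the tilts of $\nu$ by $r$. Fix a finite set $T\subset[0,1]$ and $\eta\in(0,1)$. There is a two-state MDP of diameter at most $D$, with positive weights, in which each $d\in\cD$ determines a distribution $y$ such that
\[
\ln\frac{C_{\rho_t}(d)}{C^\star_{\rho_t}}\ge(1-\eta)R_{\rho_t}(y^{(t)}\|y)-\eta\qquad(t\in T).
\]
\end{lemma}

\begin{proof}
In state $0$, action $a$ leads to state $1$ with probability $(r_a-1)/D$. In state $1$, every action leads to state $0$ with probability $1/D$. The diameter is at most $D$. The flow constraint reads $\sum_ad_{1,a}=\sum_a(r_a-1)d_{0,a}$. Hence $y_a=r_ad_{0,a}$ is a distribution, and every distribution arises in this way.

Set $\mu_{0,a}=(1-\delta)\nu_a$ and $\mu_{1,a}=\delta/A$. Let $\widetilde C_\rho$ be the cost of $y/r$ under the weights $\nu$, and take $\|r\|_t$ with respect to $\nu$. For $t>0$, dropping the terms of state $1$ gives
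\[
C_{\rho_t}(d)\ge(1-\delta)^{1/t}\,\widetilde C_{\rho_t}.
\]
For $t=0$, the log-sum inequality gives
\[
\ln C_1(d)\ge(1-\delta)\ln\widetilde C_1+(1-\delta)\ln(1-\delta)+\delta\ln\delta .
\]
The occupancy with $y=y^{(t)}$ and uniform actions in state $1$ is positive, and its cost at order $\rho_t$ tends to $\|r\|_t$ as $\delta\to0$. Thus $\limsup_{\delta\to0}C^\star_{\rho_t}\le\|r\|_t$. Apply Lemma~\ref{lem:coding}(a) to $\widetilde C_{\rho_t}$ and take $\delta$ small.
\end{proof}

\subsection{Special case: a fixed order}
The algorithm of~\cite{gmj} targets a single maximizer $d^{(t)}$. Its cost at another order $\rho_u$ has a closed form. By~\eqref{eq:primaldual}, with $r=r^{(t)}$,
\begin{equation}\label{eq:cross}
\ln C_{\rho_u}(d^{(t)})=\phi_r(t)+(1-t)\ln\|r\|_x,\quad x=\frac{u(1-t)}{1-u},
\end{equation}
where $x=\infty$ if $u=1$.

\begin{lemma}\label{lem:fixed}
For $t\in[0,1)$ and $u\in[0,1]$, the occupancy $d^{(t)}$ serves $\rho_u$ within a factor $(D+1)^{|u-t|}$. In particular, the maximizer of $U_2$ serves all orders within $\sqrt{D+1}$.

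Conversely, let $L\ge2$ and $\rho\in[1,\infty]$. In some two-state MDP of diameter at most $D$, every minimizer of $C_\rho$ loses a factor at least $\sqrt{D+1}/(3L)$ at order $1$ or at order $\infty$.
\end{lemma}

\begin{proof}
Put $F=\ln C^\star_{\rho_u}\ge0$. Lemma~\ref{lem:prices} gives $\phi_r'\le L$, and $\ln\|r\|_v\le F$ for $0\le v\le u$.

If $u\le t$, then $x\le u$ and $\phi_r(t)\le uF+(t-u)L$. So~\eqref{eq:cross} is at most $F+(t-u)L$. If $t<u<1$, then $\phi_r(t)\le tF$, and the second term of~\eqref{eq:cross} is
\begin{align*}
\tfrac{1-u}{u}\,\phi_r(x)&\le\tfrac{1-u}{u}\bigl(uF+(x-u)L\bigr)\\
&=(1-u)F+(u-t)L .
\end{align*}
If $u=1$, that term is at most $(1-t)L$. This proves the upper bound.

For the converse, write $\rho=\rho_t$ and take $r=(1,D+1)$. If $t\ge1/2$, set $\nu_2=1/L$. Then
\[
R_1(y^{(0)}\|y^{(t)})=\phi_r(t)-t\ge L/2-\ln L-1 .
\]
If $t<1/2$, set $\nu_2=1/(D+1)$. Then $y_2^{(1)}\ge1/2$ and $y_2^{(t)}\le(D+1)^{-1/2}$, so $R_\infty(y^{(1)}\|y^{(t)})\ge L/2-\ln2$.

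Apply Lemma~\ref{lem:twostate} with $T=\{0,t,1\}$. A minimizer of $C_{\rho_t}$ has $R_{\rho_t}(y^{(t)}\|y)\le\eta/(1-\eta)$. By Pinsker's inequality its $y$ tends to $y^{(t)}$ as $\eta\to0$. The claim follows for small $\eta$, since $e<3$.
\end{proof}

\subsection{General case: all orders at once}
A policy that does not commit to an order replaces this polynomial loss by the square root of a logarithm.

\begin{theorem}[Universal coverage]\label{thm:main}
For every MDP of diameter at most $D$ and all positive weights, there is a stationary policy whose occupancy $d$ satisfies
\[
C_\rho(d)\le\Bigl(1+\tfrac12\sqrt{\ln(D+1)}\Bigr)C_\rho^\star\quad\text{for all }\rho\in[1,\infty].
\]
For every $D\ge1$ there is a two-state MDP of diameter at most $D$, with positive weights, in which every occupancy loses a factor at least $0.29\sqrt{\ln(D+1)}$ at some order. In the same MDP, every portfolio of size $N$ has factor at least $0.29\sqrt{\ln(D+1)}/N$.
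\end{theorem}

\begin{proof}
\emph{Upper bound.} We verify the hypothesis of Lemma~\ref{lem:reduction} with $I=[0,1]$. Fix a positive $r\in\cD^\circ$. If $\|r\|_1\le1$, take $z=\mu$. It has $\langle r,z\rangle\le1$ and $C_\rho(z)=1\le C_\rho^\star$ for all $\rho$.

Otherwise, let $a$ be the least $t\in[0,1]$ with $\|r\|_t\ge1$, and set
\[
z_i=\frac1{r_i}\max_{a\le t\le1}y_i^{(t)} .
\]
For $t\ge a$ we have $z\ge y^{(t)}/r$. Lemmas~\ref{lem:coding}(a) and~\ref{lem:prices}(b) then give
\[
C_{\rho_t}(z)\le\|r\|_t\le C^\star_{\rho_t}.
\]
If $0\le t<a$, then $\|r\|_a=1$ by continuity, so
\[
C_{\rho_t}(z)\le C_{\rho_a}(z)\le1\le C^\star_{\rho_t}.
\]
Thus $z\in\mathcal G$. Since $\phi_r$ is convex and $\phi_r(0)=0$, we have $\phi_r'(a)\ge\ln\|r\|_a\ge0$. By Lemma~\ref{lem:prices}(a), $\phi_r'(1)\le L$. Lemma~\ref{lem:coding}(b) and the Cauchy--Schwarz inequality now give
\[
\langle r,z\rangle\le1+\tfrac12\sqrt{\phi_r'(1)-\phi_r'(a)}\le1+\tfrac12\sqrt L .
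\]

\emph{Lower bound.} Let $n=\lfloor\sqrt{L/(2\ln64)}\rfloor$. If $n=0$, the claimed bound is below $1$. Otherwise, for $i,j\in\{0,\dots,n\}$, put
\begin{equation}\label{eq:lattice}
\nu_i\propto64^{-i^2},\qquad r_i=64^{2ni},\qquad t_j=j/n .
\end{equation}
Then $1\le r_i\le D+1$ and $y_i^{(t_j)}\propto64^{-(i-j)^2}$.

Let $J$ be uniform on any $N'$ of the indices, and let $Z=X-J$ as in Lemma~\ref{lem:coding}(c). Given $J$, each integer value $k$ of $Z$ has probability at most $64^{-k^2}$. Gibbs' inequality yields
\[
H(Z)\le\ln\sum_{k\in\mathbb Z}64^{-k^2}+\ln64\sum_{k\in\mathbb Z}k^2\,64^{-k^2}<0.162 .
\]
Note that $e^{-0.162}>0.85$. Apply Lemma~\ref{lem:twostate} with $T=\{t_0,\dots,t_n\}$ and small $\eta$. By Lemma~\ref{lem:coding}(c), an occupancy that serves $N'$ of these orders within $\alpha$ has $\alpha\ge0.84N'$.

Some member of a portfolio of size $N$ serves at least $(n+1)/N$ of the orders. Finally,
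\[
0.84(n+1)\ge0.84\sqrt{L/(2\ln64)}\ge0.29\sqrt L.\qedhere
\]
\end{proof}

In logarithmic units, the worst-case cost of not knowing $\rho$ is $\frac12\ln L+O(1)$. This is the redundancy of a one-parameter source at block length $L$~\cite{rissanen}. The best occupancy for a given MDP minimizes the convex function $\sup_\rho C_\rho(d)/C_\rho^\star$ over $\cD$.

\subsection{Feature coverage}
Suppose that each pair has a feature vector $\psi_i\in\mathbb R^k$, and that these vectors span $\mathbb R^k$. Let $\Sigma(d)=\sum_id_i\psi_i\psi_i^\top$. For a positive semidefinite matrix $M$, let $\Phi_\rho(M)$ be the cost $C_\rho$ of its vector of eigenvalues, with uniform weights $1/k$. Put $\Phi_\rho^\star=\min_{d\in\cD}\Phi_\rho(\Sigma(d))$.

These are Kiefer's design criteria, and the orders $1$, $2$ and $\infty$ give D-, A- and E-optimality. Robustness to a change of criterion is a classical concern in optimal design~\cite{kiefer,harman}. We use the standard facts that $1/\Phi_\rho$ is continuous, concave and nondecreasing in the semidefinite order~\cite[Ch.~6]{pukelsheim}.

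\begin{theorem}\label{thm:features}
For every communicating MDP and every such feature map:
\begin{enumerate}
\item[(a)] some $d\in\cD$ has $\Phi_\rho(\Sigma(d))\le(1+\ln k)\Phi_\rho^\star$ for all $\rho\in[1,\infty]$;
\item[(b)] some $d\in\cD$ has $\Phi_\rho(\Sigma(d))\le(1+0.42\sqrt{\ln k})\Phi_\rho^\star$ for all $\rho\in[2,\infty]$.
\end{enumerate}
For infinitely many $k$, both bounds are tight up to absolute constants.
\end{theorem}

\begin{proof}
Let $a=0$ in case (a) and $a=1/2$ in case (b). Repeat the proof of Lemma~\ref{lem:reduction} in the space of symmetric matrices, with the identity in place of $\mathbf 1$. To obtain a factor $\alpha$, it suffices to do the following. Given $Q\succ0$ with $\tr(Q\Sigma(d))\le1$ on $\cD$, find $M\succ0$ with $\tr(QM)\le\alpha$ and $\Phi_{\rho_t}(M)\le\Phi^\star_{\rho_t}$ for $t\in[a,1]$.

Let $r_1\ge\dots\ge r_k$ be the eigenvalues of $Q$. If $\lambda_1\le\dots\le\lambda_k$ are those of $\Sigma(d)$, the trace rearrangement inequality gives $\langle r,\lambda\rangle\le\tr(Q\Sigma(d))\le1$. By Lemma~\ref{lem:prices}(b), $\|r\|_t\le\Phi^\star_{\rho_t}$. Let $M$ have the eigenvectors of $Q$ and the eigenvalues $\max_{a\le t\le1}y_j^{(t)}/r_j$. Then $\Phi_{\rho_t}(M)\le\|r\|_t$ on $[a,1]$, and
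\[
\tr(QM)=\sum_j\max_{a\le t\le1}y_j^{(t)} .
\]
Each $y^{(t)}$ is nonincreasing in $j$, so $y_j^{(t)}\le1/j$. This proves (a). For (b), note that
\[
\int_0^1t\,\phi_r''(t)\,dt=\phi_r'(1)-\phi_r(1)=\ln k-H(y^{(1)})\le\ln k .
\]
By Cauchy--Schwarz, $\int_{1/2}^1\sqrt{\phi_r''}\le\sqrt{\ln2\,\ln k}$. Lemma~\ref{lem:coding}(b) now proves (b).

For tightness, take one state, $k$ actions and $\psi_j=e_j/\sqrt{r_j}$. By Lemma~\ref{lem:coding}(a), $d$ loses exactly the factor $\exp R_{\rho_t}(y^{(t)}\|d)$. We divide the actions into classes $i=0,\dots,n$ and use the class as the label in Lemma~\ref{lem:coding}(c).

For (b), let class $i$ consist of $64^{n^2-i^2}$ actions of price $64^{2ni}$. The class distributions are those of~\eqref{eq:lattice}. At least $n/2$ of the $t_j$ lie in $[1/2,1]$, so the loss is at least $0.85\,n/2=\Omega(\sqrt{\log k})$.

For (a), let class $i$ consist of $2^{n-i}$ actions of price $\exp(-B^{n-i})$, and put $t_j=B^{j-n-1/2}$ for $0\le j\le n$. As $B\to\infty$, $y^{(t_j)}$ tends to the uniform distribution on the actions in classes $i\ge j$. In the limit, $c(X)-J$ is a nonnegative integer with mean below $1$, so its entropy is below $\ln4$. For large $B$ the loss is therefore at least $(n+1)/4\ge\frac14\log_2k$.
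\end{proof}

Theorem~\ref{thm:features} applies to model estimation. With $nd_i$ samples of pair $i$, the mean squared error of its empirical transition vector is $c_i/(nd_i)$, where $c_i=1-\sum_{s'}P(s'\mid i)^2$. Use one coordinate for each pair with $c_i>0$, set $\psi_i=e_i/\sqrt{c_i}$ for these pairs, and set $\psi_i=0$ for the others. Then one occupancy minimizes every $\ell_q$ norm of the errors, $1\le q\le\infty$, within a factor $1+0.42\sqrt{\ln(SA)}$.

\section{Optimization Algorithm}
A factor close to $1$ requires several policies. We build a portfolio from maximizers of $U_\rho$ and count the number of maximizations, each of which we treat as exact.

\subsection{A Certificate for Nearby Orders}
For $0\le u\le t<1$, define the duality gap
\[
\Gamma_t(u):=\ln C_{\rho_u}(d^{(t)})-\ln\|r^{(t)}\|_u .
\]
It is continuous in $u$, vanishes at $u=t$, and can be evaluated from $d^{(t)}$ and $\mu$ without further planning. By Lemma~\ref{lem:prices}(b), $d^{(t)}$ serves $\rho_u$ within the factor $e^{\Gamma_t(u)}$.

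\begin{lemma}\label{lem:gap}
Let $\phi=\phi_{r^{(t)}}$ and $w=(t-u)/(1-u)$. Then
\[
\Gamma_t(u)\le(t-u)\bigl(\phi'(t)-\phi'(t-w)\bigr).
\]
\end{lemma}

\begin{proof}
In~\eqref{eq:cross} we have $x=t-w\le u$. For $u>0$,
\[
\Gamma_t(u)=\bigl(\phi(t)-\phi(u)\bigr)-\tfrac{1-u}{u}\bigl(\phi(u)-\phi(x)\bigr).
\]
Use the convexity of $\phi$ and the identity $\frac{1-u}{u}(u-x)=t-u$. The case $u=0$ follows by continuity.
\end{proof}

\subsection{Algorithm Design}
Algorithm~\ref{alg:sweep} starts near the minimax end and lowers the order. It solves a new problem only when the gap reaches $\eps$. This way of following a solution path is standard for regularized learning problems~\cite{giesen,mairal}.

\begin{algorithm}[h]
\caption{All-orders coverage}\label{alg:sweep}
\begin{algorithmic}[1]
\State \textbf{Input:} kernel $P$, weights $\mu$, bound $L\ge2$, $\eps\in(0,1]$
\State $t\gets1-\eps/L$, \ $\mathcal F\gets\emptyset$
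\Loop
\State $d^{(t)}\gets\arg\max_{d\in\cD}U_{\rho_t}(d)$, and add $d^{(t)}$ to $\mathcal F$
\If{$t\le\eps/L$, or $\Gamma_t(u)<\eps$ for all $u\in[0,t]$}
\State \Return $\mathcal F$
\EndIf
\State $t\gets\max\{u\in[0,t):\Gamma_t(u)=\eps\}$
\EndLoop
\end{algorithmic}
\end{algorithm}

Let $N(D,\alpha)$ be the least $N$ such that every MDP of diameter at most $D$, with any positive weights, has a portfolio of at most $N$ occupancies with factor $\alpha$.

\begin{theorem}\label{thm:portfolio}
Let $L=\ln(D+1)\ge2$ and $0<\eps\le1$.
\begin{enumerate}
\item[(a)] Algorithm~\ref{alg:sweep} returns a portfolio with factor $e^\eps$ after $O(\sqrt{L\ln L/\eps})$ maximizations.
\item[(b)] $N(D,e^\eps)=\Theta\bigl(\sqrt{(L/\eps)\ln(1+\min\{L,1/\eps\})}\bigr)$.
\item[(c)] For $\alpha\ge e$, $N(D,\alpha)=\Theta(1+\sqrt L/\alpha)$.
\end{enumerate}
\end{theorem}

\noindent\textit{Proof Outline:}
By Lemma~\ref{lem:prices}, $G(t)=t\ln C^\star_{\rho_t}$ is the upper envelope of the convex functions $\phi_r$ on $[0,1)$. It is therefore convex, and its slopes lie in $[0,L]$. Lemma~\ref{lem:gap} shows that a short step of length $\Delta$ occurs only where the slope of $G$ changes by at least $\eps/(2\Delta)$ nearby. Counting steps by scale gives (a).

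For (b), the orders above $2/\eps$ are instead served by occupancies from Lemma~\ref{lem:reduction}, which need not maximize any $U_\rho$. The matching lower bound uses a product of binomial families, one for each dyadic range of $\rho$. The Appendix gives the complete proof.

\subsection{Core Design Insight}
In~\cite{gmj}, the gradient $(\mu/d)^\rho$ acts as a reward. After normalization, the gradient at an optimum is also a price vector, and so it bounds the optimal cost at every other order.

This explains the square root. Monotonicity alone calls for a new policy whenever the optimal \emph{value} changes. Prices show that one is needed only when the \emph{slope} of $G$ changes. If $N$ disjoint intervals have lengths $\Delta_j$ and slope changes $g_j$ with $\Delta_jg_j\ge\eps$, then
\[
N\sqrt\eps\le\sum_j\sqrt{\Delta_jg_j}\le\sqrt L .
\]
The same effect shortens adaptive cooling schedules for partition functions~\cite{svv}.

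\section{Conclusions}
The family $U_\rho$ can be served by a single policy. The worst-case cost in samples is $\Theta(\sqrt{\log D})$, independently of the size of the MDP, and two states already attain it. We also determined the full trade-off between the number of policies and the loss, and showed that one policy suffices for feature coverage and model estimation at a cost independent of the dynamics.

Our results concern long-run occupancies under known dynamics, and we have not studied how quickly a universal policy can be learned. The leading constant in Theorem~\ref{thm:main}, which lies between $0.29$ and $0.5$, also remains open.

\appendix[Proof of Theorem~\ref{thm:portfolio}]

\subsection{Prerequisites}
For all $t\ge0$, define
\[
G(t)=\sup\{\phi_r(t):\ r\in\cD^\circ,\ r>0\}.
\]
This function is convex. Since $\mathbf 1\in\cD^\circ$ and prices are at most $D+1$, we have $0\le G(t)\le tL$ on $[0,\infty)$. Its slopes therefore lie in $[0,L]$. Its second derivative is a measure $\omega$ on $(0,\infty)$ of total mass at most $L$, given by $\omega((a,b])=G'_+(b)-G'_+(a)$.

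By Lemma~\ref{lem:prices}, $G(t)\le t\ln C^\star_{\rho_t}$ on $[0,1]$. For $0<t<1$, the function $\phi=\phi_{r^{(t)}}$ satisfies
\begin{equation}\label{eq:touch}
\phi\le G,\qquad\phi(t)=G(t),\qquad\phi'(t)\le G'_+(t).
\end{equation}
Summing two geometric series gives, for $b\ge0$,
\begin{equation}\label{eq:geom}
\sum_{j\in\mathbb Z}\min\{2^j,\,b\,2^{-j}\}\le4\sqrt b .
\end{equation}

\begin{lemma}[One occupancy for an interval]\label{lem:interval}
Let $I=[t,t+\Delta]\subset(0,1]$ and $h=3\Delta/\eps$. If $h\,\omega((t,t+h])\le1$, then one occupancy serves every $\rho_v$ with $v\in I$ within a factor $1+\eps$.
\end{lemma}

\begin{proof}
We use Lemma~\ref{lem:reduction}. Fix a positive $r\in\cD^\circ$, put $g=G'_+(t)$, and set
\[
z_i=\max_{v\in I}\ \mu_ir_i^{v-1}e^{-G(t)-g(v-t)} .
\]
For $v\in I$, convexity of $G$ gives $z\ge e^{\phi_r(v)-G(v)}\,y^{(v)}/r$. By Lemma~\ref{lem:coding}(a),
\[
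\ln C_{\rho_v}(z)\le G(v)+\bigl(\tfrac1v-1\bigr)\phi_r(v)\le\frac{G(v)}{v}\le\ln C^\star_{\rho_v}.
\]

To bound $\langle r,z\rangle$, put $m_i=\mu_ir_i^te^{-G(t)}$ and $Y_i=\ln r_i-g$. Then $\sum_im_i\le1$, and
\[
\sum_im_ie^{hY_i}\le e^{G(t+h)-G(t)-gh}\le e^{h\omega((t,t+h])}\le e .
\]
Since $\xi^{\eps/3}\le1+\eps\xi/3$ for $\xi\ge0$,
\begin{align*}
\langle r,z\rangle&=\sum_im_i\max\{1,e^{\Delta Y_i}\}\\
&\le\sum_im_i\bigl(1+\tfrac\eps3e^{hY_i}\bigr)\le1+\eps .\qedhere
\end{align*}
\end{proof}

\subsection{Part (a)}
By Lemma~\ref{lem:fixed}, the first occupancy serves the parameters in $[1-\eps/L,1]$ within $e^\eps$. If the algorithm steps from $t$ to $u$, then $\Gamma_t\le\eps$ on $[u,t]$. The last occupancy serves $[0,t]$, either by its gap or by Lemma~\ref{lem:fixed}. It remains to count the steps.

For a step from $t$ to $u$, write $\Delta=t-u$, $w=\Delta/(1-u)$ and $\phi=\phi_{r^{(t)}}$. Lemma~\ref{lem:gap} gives
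\begin{equation}\label{eq:step}
\eps\le\Delta\bigl(\phi'(t)-\phi'(t-w)\bigr).
\end{equation}
Call the step \emph{long} if $w>t/4$, and \emph{short} otherwise.

\subsubsection{Long steps}
We have $(\rho_u-1)/(\rho_t-1)=1-w/t$, which is below $3/4$ in a long step. At the start of every step, $\rho_t-1\in[\eps/L,L/\eps]$. There are thus $O(\ln(L/\eps))=O(\sqrt{L/\eps})$ long steps.

\subsubsection{Short steps with $1-t<1/L$}
Here $t\ge1/2$, so every $v\in[t-w,t]$ is at least $3/8$. Put $Y_i=L-\ln r_i^{(t)}\ge0$. Since $\phi(t)\ge0$ and $\phi'\le L$, we have $\phi(v)\ge-(t-v)L$. Under the tilt $y^{(v)}$ of $\mu$ by $r^{(t)}$,
\[
\mathbb E\,e^{vY}=e^{vL-\phi(v)}\le e^L .
\]
Hence $\Pr(vY>L+\xi)\le e^{-\xi}$ for $\xi\ge0$, and
\[
\phi''(v)\le\mathbb EY^2\le\frac{L^2+2L+2}{v^2}\le18L^2 .
\]
By~\eqref{eq:step}, $\eps\le18L^2\Delta^2/(1-u)$. Therefore
\[
\sqrt{1-u}-\sqrt{1-t}\ge\frac{\Delta}{2\sqrt{1-u}}\ge\frac{\sqrt\eps}{9L}.
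\]
Each such step starts with $\sqrt{1-t}<L^{-1/2}$, so there are at most $1+9\sqrt{L/\eps}$ of them.

\subsubsection{Short steps with $1-t\ge\delta$}
We show that, for any $\delta\in(0,1]$, the number of these steps is
\begin{equation}\label{eq:count}
O\bigl(\sqrt{(L/\eps)\ln(2/\delta)}\bigr).
\end{equation}
The function $B(v)=\phi(v)-\phi(t)-\phi'(t)(v-t)$ is convex and nonnegative. Since $t-2w>0$, \eqref{eq:touch} gives
\begin{align*}
w\bigl(\phi'(t)-\phi'(t-w)\bigr)&\le B(t-2w)\\
&\le G(t-2w)-G(t)+2wG'_+(t)\\
&\le2w\,\omega([t-2w,t]).
\end{align*}
Call $[t-2w,t]$ the \emph{window} of the step. By~\eqref{eq:step}, it has $\omega$-mass at least $\eps/(2\Delta)$.

Say that the step has type $(k,j)$, for integers $k,j\ge0$, if
\[
2^{-k-1}<1-t\le2^{-k},\qquad2^{-j-1}<w\le2^{-j}.
\]
Let $n_{k,j}$ be the number of steps of this type, and let $W_{k,j}$ be the union of their windows. Only $k\le\log_2(1/\delta)$ occurs. Since $1-u=(1-t)/(1-w)$,
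\[
2^{-k-j-2}<\Delta\le2^{-k-j+1}.
\]
The starting points of steps of one type are therefore more than $2^{-k-j-2}$ apart. They lie in an interval of length $2^{-k-1}$, so $n_{k,j}=O(2^j)$.

Each window has length at most $2^{1-j}$. A point thus lies in $O(2^k)$ windows of this type, and also in at most $n_{k,j}=O(2^j)$ of them. Each window has mass at least $\eps2^{k+j-2}$. Combining these facts,
\begin{equation}\label{eq:type}
n_{k,j}=O\Bigl(\min\bigl\{2^j,\ 2^{-\max\{k,j\}}\,\omega(W_{k,j})/\eps\bigr\}\Bigr).
\end{equation}

Suppose first that $j\ge k$. Then $W_{k,j}$ is contained in
\[
W_k=\{v>0:\ 2^{-k-1}<1-v\le3\cdot2^{-k}\}.
\]
By~\eqref{eq:geom} and~\eqref{eq:type}, $\sum_{j\ge k}n_{k,j}=O(\sqrt{\omega(W_k)/\eps})$. A point lies in at most three of the sets $W_k$, so $\sum_k\omega(W_k)\le3L$. Cauchy--Schwarz over $0\le k\le\log_2(1/\delta)$ bounds the total by~\eqref{eq:count}.

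Suppose next that $k=j+\ell$ with $\ell\ge1$. For fixed $\ell$, \eqref{eq:geom} and~\eqref{eq:type} give $\sum_jn_{j+\ell,j}=O(\sqrt{2^{-\ell}L/\eps})$. The sum over $\ell$ is $O(\sqrt{L/\eps})$. This proves~\eqref{eq:count}.

Taking $\delta=1/L$ and adding the three counts proves part (a).

\subsection{Upper bounds in parts (b) and (c)}
If $L\le1/\eps$, the upper bound in (b) follows from (a). Otherwise, start Algorithm~\ref{alg:sweep} at $t=1-\eps/2$. By the count of long steps and by~\eqref{eq:count} with $\delta=\eps/2$, it serves $[0,1-\eps/2]$ with $O(\sqrt{(L/\eps)\ln(1+1/\eps)})$ occupancies.

To serve $[1-\eps/2,1]$, bisect this interval repeatedly until each piece satisfies the condition of Lemma~\ref{lem:interval}. At depth $j$ there are at most $2^j$ pieces, and $h=3\cdot2^{-j-1}$. A piece that is split has $\omega((t,t+h])>1/h$. A point lies in at most $4/\eps$ of the intervals $(t,t+h]$ at this depth. Hence at most
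\[
\min\{2^j,\ 6\cdot2^{-j}L/\eps\}
\]
pieces are split at depth $j$. By~\eqref{eq:geom}, the process ends with $O(\sqrt{L/\eps})$ pieces. This proves the upper bound in (b).

For (c), take a portfolio of size $O(\sqrt L)$ with factor $e$. Divide it into groups of size $\lfloor\alpha/e\rfloor$, with possibly one smaller group, and replace each group by its average. An average of $n$ occupancies dominates $1/n$ times each of them, so the new factor is at most $\alpha$.

\subsection{Lower bounds in parts (b) and (c)}
Theorem~\ref{thm:main} gives $N(D,\alpha)\ge\max\{1,0.29\sqrt L/\alpha\}$. This proves the lower bound in (c). It also proves the one in (b) when $\eps$ exceeds an absolute constant. We may therefore assume $\eps\le\eps_0$, for a small absolute constant $\eps_0$.

\subsubsection{Construction}
Put
\[
K=\max\bigl\{1,\lfloor\tfrac12\log_2\min\{L,1/\eps\}\rfloor\bigr\}.
\]
Then $K2^K\le L$ and $2^K\eps\le2$. For $1\le k\le K$, let
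\[
n_k=\lfloor L/(K2^k)\rfloor\ge L/(K2^{k+1}).
\]
The actions are the integer vectors $b=(b_1,\dots,b_K)$ with $0\le b_k\le n_k$. Their prices are given by $\ln r_b=\sum_k2^kb_k\in[0,L]$, and $\max_br_b\ge2$. Take $\nu_b\propto r_b^{-1}\prod_k\binom{n_k}{b_k}$.

Under the tilt $y^{(u)}$, the coordinates $b_k$ are independent binomials with success odds $\exp(-2^k(1-u))$. If $u$ lies in
\[
I_k=[1-2^{-k},\,1-2^{-k-1}),
\]
the success probability of $b_k$ lies in $[1/4,1/2]$. For every real $c$ we then have $\mathbb E(b_k-c)^2\ge3n_k/16$ and $\mathbb E(b_k-c)^4=O((\mathbb E(b_k-c)^2)^2)$. By the Paley--Zygmund inequality, there is an absolute $c_0>0$ with
\begin{equation}\label{eq:anti}
\Pr\bigl(|b_k-c|\ge c_0\sqrt{n_k}\bigr)\ge c_0\qquad\text{for all }c\in\mathbb R .
\end{equation}

\subsubsection{One distribution serves only nearby orders}
Let $u\in I_k$ and $u<t\le1$. Suppose that a distribution $y$ satisfies
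\[
R_{\rho_u}(y^{(u)}\|y)\le2\eps,\qquad R_{\rho_t}(y^{(t)}\|y)\le2\eps .
\]
We claim that, for an absolute constant $c_1$,
\begin{equation}\label{eq:near}
t-u\le c_12^{-k}\sqrt{\eps K/L}.
\end{equation}

Set $\rho=2^k\le\rho_u$. Both divergences are also at most $2\eps$ at order $\rho$. As in Sibson's information radius~\cite{sibson}, define
\[
M_b=\Bigl(\tfrac12(y_b^{(u)})^\rho+\tfrac12(y_b^{(t)})^\rho\Bigr)^{1/\rho}.
\]
H\"older's inequality gives
\[
\sum_bM_b\le\Bigl(\sum_bM_b^\rho\,y_b^{1-\rho}\Bigr)^{1/\rho}\le e^{2\eps}\le1+7\eps .
\]
Put $m=(y^{(u)}+y^{(t)})/2$ and
\[
\zeta=\frac{|y^{(t)}-y^{(u)}|}{y^{(t)}+y^{(u)}}=\tanh\Bigl(\tfrac12\Bigl|\ln\frac{y^{(t)}}{y^{(u)}}\Bigr|\Bigr).
\]
Since $\rho\ge2$ is an integer, the binomial theorem gives
\[
\frac{M_b}{m_b}\ge\Bigl(1+\frac{\rho^2\zeta_b^2}{4}\Bigr)^{1/\rho}\ge1+\frac1\rho\ln\Bigl(1+\frac{\rho^2\zeta_b^2}{4}\Bigr).
\]

With the other coordinates fixed, $\ln(y_b^{(t)}/y_b^{(u)})$ is affine in $b_k$ with slope $(t-u)2^k$. By~\eqref{eq:anti}, on a set of $m$-mass at least $c_0/2$,
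\[
\zeta_b\ge\zeta_0:=\tanh\bigl(\tfrac12c_0(t-u)2^k\sqrt{n_k}\bigr).
\]
Combining the last four displays,
\[
\ln(1+\rho^2\zeta_0^2/4)\le14\rho\eps/c_0 .
\]
Since $\rho\eps\le2$, it follows that $\zeta_0=O(\sqrt{\eps/\rho})$. For small $\eps_0$ we have $\zeta_0\le1/2$, so the argument of the hyperbolic tangent is $O(\zeta_0)$. Thus $(t-u)2^k\sqrt{n_k}=O(\sqrt{\eps2^{-k}})$. The lower bound on $n_k$ now gives~\eqref{eq:near}.

\subsubsection{Packing}
Fill each $I_k$ with as many disjoint half-open intervals of length $2c_12^{-k}\sqrt{\eps K/L}$ as possible. Let $T$ be the set of all their left endpoints. Since $L\ge K$ and $\eps_0$ is small, each $I_k$ contributes $\Omega(\sqrt{L/(\eps K)})$ points. Hence $|T|=\Omega(\sqrt{LK/\eps})$.

Apply Lemma~\ref{lem:twostate} with $\eta$ so small that $(\eps+\eta)/(1-\eta)\le2\eps$. By~\eqref{eq:near}, no occupancy of the resulting MDP serves two points of $T$ within $e^\eps$. Therefore
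\[
N(D,e^\eps)\ge|T|=\Omega\Bigl(\sqrt{(L/\eps)\ln(1+\min\{L,1/\eps\})}\Bigr),
\]
which completes the proof of Theorem~\ref{thm:portfolio}.\hfill$\square$

\end{document}
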